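# Do the Coefficients Matter in Linear Inequations Over Two Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random assignment satisfies a fraction $1-1/q$ of any system of inequations $y\ne ax+c$ over the field with $q$ elements. Engebretsen and Guruswami showed that semidefinite programming does better, by an algorithm that treats $x\mapsto ax+c$ as an arbitrary bijection. We ask how the possible gain depends on the set $A$ of slopes $a$ that may appear.

Assuming the Unique Games Conjecture, we answer this up to powers of $\log q$, for every large prime power $q$ and every $A$ containing $1$. The gain in performance ratio is $\Delta(A)/q^2$, where $\Delta(A)$ is the optimum of an explicit convex program over multiplicative characters. For odd $q$, the gain is of order $q^{-2}$ if the slopes are the squares, $q^{-5/2}$ if they are $1$ and the non-squares, and $q^{-3}$ if all slopes are allowed. The algorithm is unconditional; the conjecture is used only for the hardness result.

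## 1 Introduction

Constraint satisfaction over two variables is never approximation resistant. Engebretsen and Guruswami [5] proved this for Max Co-BIJ($d$), whose constraints are $y\neq\pi(x)$ for bijections $\pi$ of a domain of size $d$, and Håstad [8] extended it to all binary constraints. Max Co-BIJ($d$) was introduced as a generalization of linear inequations, and neither algorithm uses linearity.

How much is lost by ignoring it? Define the *gain* of an algorithm as its performance ratio minus $1-1/d$. For general linear inequations, the best gain known to us is Håstad's $\Omega(1/(d^3\log d))$, which improves the $\Omega(d^{-4})$ of [5]. The best hardness result known to us is inherited from the special case Max $d$-Cut. There the optimal gain is $(2+o(1))\ln d/d^2$ under the Unique Games Conjecture [6, 10]; see also [7]. These bounds are more than a factor $d$ apart.

We show that, over a finite field and under the same conjecture, both exponents are correct for natural sets of coefficients, and that intermediate exponents occur as well.

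### 1.1 Formal definitions

Let $\mathbb F$ be the field with $q$ elements. Throughout, $q$ exceeds a sufficiently large absolute constant, and all implied constants are absolute.

**Definition 1.** For a non-empty $A\subseteq\mathbb F^*$, an instance of *Max E2-LinInEq($q,A$)* is a collection of constraints $y\ne ax+c$ with non-negative weights. Here $x,y$ are distinct variables over $\mathbb F$, $a\in A$ and $c\in\mathbb F$. The objective is to maximize the satisfied weight.

For prime $q$ and $A=\mathbb F^*$, this is the problem Max E2-LinInEq($q$) of [5] with non-zero coefficients.

Let $\chi$ range over the characters of $\mathbb F^*$, extended by $\chi(0)=0$, and let $\chi_0$ be the trivial one. Let $\mathcal P$ be the convex set of functions
$$f(a)=\sum_{\chi\ne\chi_0}c_\chi\operatorname{Re}\chi(a),\qquad c_\chi\ge0,\quad\sum_\chi c_\chi\le1.$$

**Definition 2.** $\Delta=\Delta(A)$ is the largest $\kappa$ for which there are $t\geq0$ and $f,g\in\mathcal P$ with
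$$\kappa\ \le\ t+f(a)\ \le\ g(a)+\sqrt{t/q}\qquad\text{for all }a\in A.\tag{1}$$

### 1.2 Our results

**Algorithms:** For every $A$, we give a randomized polynomial time algorithm with expected gain $\Omega(\Delta/(q^2\ln^2q))$ (Theorem 1). If $A$ lies in a proper subgroup of $\mathbb F^*$, this improves the gain in [8] by a factor of order $q/\log q$. For $A=\mathbb F^*$, Håstad's algorithm remains better than ours by a logarithmic factor.

**Inapproximability results:** If $1\in A$ and the Unique Games Conjecture holds, a gain of $C\Delta\ln^9q/q^2$ is **NP**-hard to achieve, for an absolute constant $C$ (Theorem 2). For $A=\mathbb F^*$ this lowers the known bound from $O(\log q/q^2)$ to $O(\log^9q/q^3)$. Under the conjecture, the two theorems give the following values.

| Slopes (including $1$) | Optimal gain, up to powers of $\log q$ |
|---|---|
| any subset of a proper subgroup, such as the squares for odd $q$ | $q^{-2}$ |
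| any set with $6^{\lvert A\rvert}<q-1$ | $q^{-2}$ |
| $1$ and the non-squares, $q$ odd | $q^{-5/2}$ |
| $1$ and all slopes outside a proper subgroup $H$ | $\sqrt{\lvert H\rvert}\,q^{-3}$ |
| all of $\mathbb F^*$ | $q^{-3}$ |

A proof of the conjecture has recently been announced [14]. We use only its statement.

**Techniques and earlier work:** Raghavendra [16] showed that a generic semidefinite program is optimal for every CSP under the conjecture, but his theorem does not evaluate the resulting ratio. Our algorithm rounds by perturbing the uniform distribution, as in [1, 5, 8], and its third scheme is a variant of Håstad's rounding. The new step is to first convolve the solution with a multiplicative character, using the orthogonality relation behind Paley's matrices [15].

The reduction follows the framework of Khot, Kindler, Mossel and O'Donnell [10], and mixes several local distributions as in [2, 16]. Our Test III is the colouring test of [10], used with fewer labels than colours as in [12]. The other two tests, and their analysis in terms of (1), are the main technical contribution.

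**Organization:** Section 2 evaluates $\Delta$ in the cases above. Section 3 contains the algorithm. Section 4 recalls the tools for the hardness proof, which occupies Section 5. Section 6 collects the consequences and what remains open.

## 2 The parameter $\Delta$

Let $\lambda(A)=\max_{g\in\mathcal P}\min_{a\in A}g(a)$. By the minimax theorem, this is the least second eigenvalue of a symmetric random walk on $\mathbb F^*$ with steps in $A\cup A^{-1}$, or $0$ if that eigenvalue is negative.

**Lemma 1.** *Every solution of (1) has $t\le4$. Moreover, $\max\{\lambda(A),1/q\}\le\Delta\le\lambda(A)+2/\sqrt q$.*

*Proof.* Since $|f|,|g|\le1$, we have $t\le2+\sqrt{t/q}$, so $t\le4$. The upper bound on $\Delta$ follows. For the lower bounds take $t=0$, $f=g$, and $t=1/q$, $f=g=0$, respectively. ∎

**Lemma 2.** *If $A$ lies in a proper subgroup of $\mathbb F^*$, or if $6^{|A|}<q-1$, then $\Delta=\Theta(1)$. If $H$ is a proper subgroup and $A=\{1\}\cup(\mathbb F^*\setminus H)$, then $\Delta=\Theta(\sqrt{|H|}/q)$.*

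*Proof.* In the first case some non-trivial character equals $1$ on $A$. In the second, divide the unit circle into six equal arcs. Two distinct characters send each $a\in A$ into the same arc, so their quotient has real part at least $1/2$ on $A$. Lemma 1 applies in both cases.

For the last claim, let $k\ge2$ be the index of $H$. The mean of a non-trivial character over $\mathbb F^*\setminus H$ is $0$ or $-1/(k-1)$. Averaging (1) over this set gives
$$\kappa\le\sqrt{t/q},\qquad t\le\frac1{k-1}+\sqrt{t/q}.$$
Hence $t=O(1/k)$ and $\kappa=O(1/\sqrt{kq})$.

Conversely, the case $|H|=1$ follows from Lemma 1. Otherwise let $f=\mathbf 1_H-1/k$, and let $g$ be the average of the characters that are non-trivial on $H$. Both lie in $\mathcal P$, and on $A$ we have $1/k+f=g=\mathbf 1_{\{1\}}$. Thus $\kappa=1/\sqrt{kq}$ and $t=1/k+\kappa$ satisfy (1). ∎

## 3 Approximation algorithm for Max E2-LinInEq($q,A$)

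The relaxation is essentially that of [5, 9]. It has a unit vector $u_*$ and vectors $u^x_i$, $i\in\mathbb F$, for every variable $x$, subject to
$$\sum_iu_i^x=u_*,\qquad\langle u_i^x,u_j^x\rangle=0\ \ (i\ne j),\qquad\langle u_i^x,u_j^y\rangle\ge0.$$
It maximizes the weighted sum of $1-\mu$ over the constraints, where $\mu=\sum_i\langle u^x_i,u^y_{ai+c}\rangle$ for the constraint $y\ne ax+c$. Any assignment gives a feasible solution of the same value: put $u_i^x=u_*$ if $x=i$, and $u_i^x=0$ otherwise.

The numbers $p_i^x=|u_i^x|^2$ form a probability distribution. For a standard Gaussian vector $\mathbf r$, put $G_i^x=\langle\mathbf r,u_i^x-p_i^xu_*\rangle$. Then
$$\sum_iG_i^x=0,\qquad\mathrm E[G_i^xG_j^y]=\langle u_i^x,u_j^y\rangle-p_i^xp_j^y.\tag{2}$$
Fix $t,f,g$ attaining $\Delta$ in (1), and let $\ell=40\ln q$ and $m=\sqrt{qt}/\ell$. To *draw a character from* $f\in\mathcal P$ is to choose $\chi$ with probability $c_\chi$, and the zero function with the remaining probability.

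> 1. Solve the relaxation. Choose $\mathbf r$, and choose $\theta$ uniformly among the complex fourth roots of unity.
> 2. Choose one of the following schemes, and use it to define $w^x_b$ for all variables $x$ and all $b\in\mathbb F$.
>    - With probability $1/\ell^2$, draw $\chi$ from $f$ and let $w_b^x=\operatorname{Re}\big(\theta\sum_i\chi(b-i)p_i^x\big)$.
>    - With probability $1/\ell$, draw $\chi$ from $g$ and let $w_b^x=\ell^{-1/2}\operatorname{Re}\big(\theta\sum_i\chi(b-i)G_i^x\big)$.
>    - With probability $1/2$, let $w_b^x=m(p_b^x-1/q)+\sqrt{m/\ell}\,G_b^x$.
>    - Otherwise let $w_b^x=0$.
> 3. For every $x$ with $\min_bw_b^x<-1$, replace $w^x$ by $0$.
> 4. Independently for every $x$, let $x=b$ with probability $(1+w_b^x)/q$.
>
> **Figure 1.** The algorithm.

Every scheme has $\sum_bw_b^x=0$, so Step 4 is well defined. Given $w$, the constraint $y\ne ax+c$ is violated with probability $1/q+Z/q^2$, where $Z=\sum_bw_b^xw^y_{ab+c}$.

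**Lemma 3.** *Before Step 3, $\mathrm E[Z]\le q\mu/2-\Delta/(2\ell^2)$.*

*Proof.* For non-trivial $\chi$, the standard orthogonality relation is
$$\sum_b\overline{\chi(b-i)}\,\chi(ab+c-j)=\chi(a)\big(q\mathbf 1[j=ai+c]-1\big).$$
Also $\mathrm E_\theta[\operatorname{Re}(\theta z)\operatorname{Re}(\theta z')]=\frac12\operatorname{Re}(\bar zz')$. Put $X=q\sum_ip_i^xp^y_{ai+c}-1$ and $Y=q\mu-1-X$. By (2), the expectations of $Z$ in the first three schemes are
$$\frac{f(a)}2X,\qquad\frac{g(a)}{2\ell}Y,\qquad\frac{m^2}qX+\frac m{\ell q}Y.$$
Therefore $\mathrm E[Z]=\alpha X+\beta Y$, where
$$\alpha=\frac{t+f(a)}{2\ell^2},\qquad\beta=\frac{g(a)+\sqrt{t/q}}{2\ell^2}.$$
By (1), $\Delta/(2\ell^2)\le\alpha\le\beta\le1/2$. Since $X\ge-1$,
$$\mathrm E[Z]=\beta q\mu-\beta-(\beta-\alpha)X\le\beta q\mu-\alpha.\qquad∎$$

**Lemma 4.** *Step 3 changes $\mathrm E[Z]$ by $O(q^{-7})$.*

*Proof.* In the first scheme $|w_b^x|\le1$. In the second, given $\chi$ and $\theta$, the variable $w_b^x$ is a centred Gaussian of variance at most $1/\ell$, by (2). In the third, $G_b^x$ has variance at most $p_b^x$, and $|G_b^x|\le\sqrt{\ell p_b^x}$ implies
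$$w_b^x\ge mp_b^x-\sqrt{mp_b^x}-m/q\ge-1/4-m/q\ge-1.$$
So Step 3 affects $x$ or $y$ with probability at most $4qe^{-\ell/2}=4q^{-19}$. Each $w_b^x$ has $L^4$-norm $O(\sqrt q)$, so $Z$ has $L^2$-norm $O(q^2)$. Apply the Cauchy–Schwarz inequality. ∎

**Theorem 1.** *For every non-empty $A\subseteq\mathbb F^*$, the algorithm in Fig. 1 has expected performance ratio $1-1/q+\Omega(\Delta/(q^2\ln^2q))$ for Max E2-LinInEq($q,A$).*

*Proof.* Let $\varrho=1-1/q+\Delta/(4\ell^2q^2)$. By Lemmas 3 and 4 and the bound $\Delta\ge1/q$, each constraint is satisfied with probability at least $\varrho-\mu/(2q)\ge\varrho(1-\mu)$. Sum over the constraints. The optimum is at least half the total weight, so solving the relaxation to within $q^{-4}$ times the total weight affects only the implied constant. ∎

## 4 Unique games and influences: Background

A *unique game* is a bipartite graph $(U,V,E)$ with a permutation $\pi_{uv}$ of $[R]=\{1,\dots,R\}$ on each edge. A labelling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. The Unique Games Conjecture [9] states that for every $\eta>0$ there is an $R$ for which it is **NP**-hard to distinguish games where a fraction $1-\eta$ of the edges can be satisfied from games where at most a fraction $\eta$ can.

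All inner products on finite sets use the uniform probability measure. A function $F$ on $[n]^R$ has an orthogonal Efron–Stein decomposition $F=\sum_{S\subseteq[R]}F_S$; see [13]. Put
$$F^{=k}=\sum_{|S|=k}F_S,\qquad\mathrm{Inf}_l^{\le D}(F)=\sum_{S\ni l,\ |S|\le D}\|F_S\|^2.$$
Each influence is convex in $F$, and their sum over $l$ is at most $D\|F\|^2$.

Let $T_r$ be the operator on $L^2([n])$ that fixes constants and multiplies functions of mean zero by $r$. Then $\langle F,T_r^{\otimes R}F\rangle=\sum_kr^k\|F^{=k}\|^2$. We identify a doubly stochastic operator $T$ with the distribution of pairs $(x,x')$ for which $\mathrm E[F(x)F'(x')]=\langle F,TF'\rangle$.

We use the following consequence of the invariance principle [11]. It is [4, Theorem 3.1] combined with Gaussian hypercontractivity [13, Chapter 11].

**Lemma 5.** *For $n\ge2$, $0<r<1$ and $\eta>0$ there are $D$ and $\tau>0$, independent of $R$, such that every $F\colon[n]^R\to[0,1]$ with $\max_l\mathrm{Inf}_l^{\le D}(F)<\tau$ satisfies*
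$$\langle F,T_r^{\otimes R}F\rangle\le(\mathrm EF)^{2/(1+r)}+\eta.$$

## 5 Inapproximability results for Max E2-LinInEq($q,A$)

**Theorem 2 (Main hardness result).** *Assume the Unique Games Conjecture. There is an absolute constant $C$ such that the following holds whenever $1\in A\subseteq\mathbb F^*$. For every $\eta>0$, it is **NP**-hard to distinguish instances of Max E2-LinInEq($q,A$) where a fraction $1-\eta$ of the weight can be satisfied from instances where at most a fraction*
$$1-\frac1q+\frac{C\Delta\ln^9q}{q^2}$$
*can be satisfied.*

We use the parameters
$$L=\ln q,\quad n=\min\{\lceil L^5q\Delta\rceil,\lfloor\sqrt q/2\rfloor\},\quad h=\frac1{n-1},\quad\rho=\frac1L,\quad\varepsilon=2hL^2.$$
By Lemma 1, $L^5\le n\le\sqrt q/2$. Also $n/q\le2L^5\Delta$.

### 5.1 Intuition behind the construction

Each query names a set $K$ of $n$ field elements and a word over $K$. The honest answer is one letter of that word.

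In Test I the two sets are disjoint, up to the slope, and a cheating table can gain by biasing its answer according to $K$. In Test II they share one element. Suitably weighted, this test cancels the first gain and leaves only what the table gains by reading the word. Test III limits the size of the bias.

After expansion in multiplicative characters, the first gain has the form $t+f(a)$. The second has the form $g(a)$ plus a term of order $t/n+n/q$, which is a linear substitute for $\sqrt{t/q}$. A table that does well on all tests therefore yields a solution of (1).

### 5.2 The tests

A *table* $\Phi$ assigns a field element to each pair $(K,y)$ with $K\subseteq\mathbb F$, $|K|=n$ and $y\in K^R$. Tables may be randomized, with queries answered independently. All tables are *folded*:
$$\Phi(K+c,y+c)=\Phi(K,y)+c.$$
This is enforced by storing only the entries with $y_1=0$, and it does not alter the slope of a constraint. For an injection $\xi\colon[n]\to\mathbb F$ and $x\in[n]^R$, we abbreviate $\Phi(\operatorname{im}\xi,\xi\circ x)$ to $\Phi(\xi,x)$.

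Let $e_i=\sqrt h\,(n\mathbf 1_{\{i\}}-1)$. These are unit vectors of mean zero in $L^2([n])$, and $\mathrm E_i[e_ie_i^*]$ is $h$ times the projection onto the functions of mean zero. For $i\ne j$ and $r\in\{0,\rho\}$, put
$$T_r^{ij}=T_r-(1-r)h\,e_ie_j^*.$$
The density of $T_r^{ij}$ with respect to the uniform distribution is $0$ at $(i,j)$, and at least $(1-r)(1-h^2)$ elsewhere. So $T_r^{ij}$ is doubly stochastic.

> **Test I$_a$** ($a\in A$). Choose uniform injections $\xi,\xi'$ with disjoint images. Let $r=\rho$ with probability $2\varepsilon$, and $r=0$ otherwise. Draw $(x,x')$ from $T_r^{\otimes R}$.
>
> **Test II$_a$** ($a\in A$). Choose $i\ne j$ uniformly. Choose uniform injections whose only common value is $\xi(i)=\xi'(j)$. Let $r=\rho$ with probability $\varepsilon$, and $r=0$ otherwise. Draw $(x,x')$ from $(T_r^{ij})^{\otimes R}$.
>
> **Test III.** Let $a=1$, and choose $\xi=\xi'$ uniformly. Draw $(x,x')$ from $T_{-h}^{\otimes R}$.
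>
> Each test accepts if $\Phi(a\xi',x')\ne a\Phi(\xi,x)$.
>
> **Figure 2.** The tests.

In every test $\xi(x_l)\ne\xi'(x'_l)$ for all $l$. Hence each *dictator* $\Phi(K,y)=y_l$ is accepted with probability $1$.

For a general table, put $W(\xi,x)=q\Pr[\Phi(\xi,x)=0]-1$. Folding gives $\mathrm E_\xi W(\xi,x)=0$ for every $x$. The distribution of $(\xi,\xi')$ is invariant under simultaneous translation, so each test rejects with probability
$$\frac{1+\mathrm{val}}q,\qquad\text{where}\quad\mathrm{val}=\mathrm E[W(\xi,x)W(a\xi',x')].\tag{3}$$

Take $D,\tau$ from Lemma 5 with $r=2\rho$ and $\eta=q^{-2}$. Call $\Phi$ *smooth* if, for every $K$, all influences $\mathrm{Inf}_l^{\le D}$ of $y\mapsto\Pr[\Phi(K,y)=0]$ are below $\tau$. Write
$$N(F)=\sum_k(2\rho)^k\|F^{=k}\|^2.$$
Suppose that $\Phi$ is smooth and that $F$ is an average of functions $W(\xi,\cdot)$. Lemma 5 applies to $(1+F)/q$, and since $q^{4\rho}=e^4$ it gives
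$$N(F)=O\big(1+(\mathrm EF)^2\big).\tag{4}$$
Define
$$W_0(\xi)=\mathrm E_xW(\xi,x),\qquad N(W)=\mathrm E_\xi N(W(\xi,\cdot)),\qquad Q=L^2+n\|W_0\|^2.$$
By (4), a smooth table satisfies $N(W)=O(1+\|W_0\|^2)$, and hence
$$\|W_0\|^2+\varepsilon N(W)=O(Q/n).\tag{5}$$

**Lemma 6.** *For a smooth table, $Q\le2n\,\mathrm{val}(\mathrm{III})+O(L^2)$.*

*Proof.* We have
$$\mathrm{val}(\mathrm{III})=\sum_k(-h)^k\|W^{=k}\|^2\ge\|W_0\|^2-hLN(W)\ge\tfrac12\|W_0\|^2-O(L/n).\qquad∎$$

### 5.3 Two positive semidefinite forms

We first describe the effect of the random injections. Let $V$ be a function from injections to a real Hilbert space. For $s\in\mathbb F$ put $V_i(s)=\mathrm E[V(\xi)\mid\xi(i)=s]$, and let $\bar V=\mathrm E_iV_i$. Set
$$\gamma_0=\frac{n^2(q-1)}{(q-n)^2},\qquad\gamma_1=\frac{q(n-1)^2}{(q-n)^2}\le\frac12.$$
The next lemma is proved in Appendix A.

**Lemma 7.** *Let $V,V'$ have mean zero.*

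*(a) For uniform injections with disjoint images,*
$$\mathrm E\langle V(\xi),V'(\xi')\rangle=-\gamma_0\langle\bar V,\bar V'\rangle+O(n^2/q^2)\|V\|\|V'\|.$$

*(b) For uniform injections whose only common value is $\xi(i)=\xi'(j)$,*
$$\mathrm E\langle V(\xi),V'(\xi')\rangle=\langle V_i,V'_j\rangle+E_{ij},\qquad|E_{ij}|=O(n/q)\|V\|\|V'\|.$$

*(c) The mean of $E_{ij}$ over $i\ne j$ is $-\gamma_1\langle\bar V,\bar V'\rangle+O(1/q)\|V\|\|V'\|$.*

*(d) $\|\bar V\|^2\le\mathrm E_i\|V_i\|^2\le(2/n)\|V\|^2$.*

Next we describe the effect of the words $x,x'$. Fix $r\in\{0,\rho\}$. For $S\subseteq[R]$, let $\partial_{S,i}F$ be obtained by integrating $F$ against $e_i$ in each coordinate of $S$ and applying $T_{\sqrt r}$ in every other coordinate. Expanding the tensor power gives
$$\langle F,(T_r^{ij})^{\otimes R}F'\rangle=\sum_S\big(-(1-r)h\big)^{|S|}\langle\partial_{S,i}F,\partial_{S,j}F'\rangle.\tag{6}$$
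If $F=F^{=k}$ then, with the convention $0^0=1$,
$$\sum_{|S|=l}\|\partial_{S,i}F\|^2\le\binom kl r^{k-l}\|F\|^2.\tag{7}$$
For $l\ge1$, averaging the left side over $i$ with $F$ fixed improves (7) by a factor $h$. This follows by using the formula for $\mathrm E_i[e_ie_i^*]$ in one coordinate of $S$.

For families $M=(M_i)_{i\in[n]}$ of complex functions on $[n]^R$, with mean $\bar M=\mathrm E_iM_i$, define the Hermitian forms
$$\mathcal S_r(M,M')=\langle\bar M,T_r^{\otimes R}\bar M'\rangle,\qquad\mathcal T_r(M,M')=\mathop{\mathrm E}_{i\ne j}\langle M_i,(T_r^{ij})^{\otimes R}M_j'\rangle,$$
and $\mathcal N(M,M')=\mathrm E_i\langle M_i,M_i'\rangle$. Combine them into
$$\mathcal A=(1-2\varepsilon)\mathcal S_0+2\varepsilon\mathcal S_\rho,\qquad\mathcal S=(1-\varepsilon)\mathcal S_0+\varepsilon\mathcal S_\rho,\qquad\mathcal T=(1-\varepsilon)\mathcal T_0+\varepsilon\mathcal T_\rho,$$
$$\mathcal B=(1-\gamma_1)\mathcal A+\gamma_1\mathcal S-\mathcal T+q^{-10}\mathcal N.$$
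We write $\mathcal B(M)$ for $\mathcal B(M,M)$, and likewise for the other forms. Clearly $\mathcal A$ is positive semidefinite.

**Lemma 8.** *For every $M$, $\ 0\le\mathcal B(M)\le O(\varepsilon)\,\mathrm E_iN(M_i)+q^{-10}\mathcal N(M)$.*

*Proof.* Different degrees are orthogonal under all the forms, so assume $M_i=M_i^{=k}$ for all $i$. Put $m=\mathcal N(M)$, $\bar m=\|\bar M\|^2\le m$ and $B=\mathcal B(M)-q^{-10}m$. For any vectors $z_1,\dots,z_n$,
$$\mathop{\mathrm E}_{i\ne j}\langle z_i,z_j\rangle=(1+h)\|\bar z\|^2-h\,\mathrm E_i\|z_i\|^2,\tag{8}$$
which lies between $-h\,\mathrm E_i\|z_i\|^2$ and $\mathrm E_i\|z_i\|^2$. For $k=0$ this gives $B=h(m-\bar m)$, as required.

For $k\ge1$ we have $B=(2-\gamma_1)\varepsilon\rho^k\bar m-\mathcal T(M)$. By (6)–(8), $|\mathcal T_r(M)|\le(r+h)^km$. Since $h\le\varepsilon\rho$, it follows that $B=O(\varepsilon)(2\rho)^km$. This proves the upper bound.

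For the lower bound, apply (7) and (8) to the terms of (6):

- The term $S=\emptyset$ contributes $r^k((1+h)\bar m-hm)$ to $\mathcal T_r(M)$.
- The terms with $|S|=1$ have a negative coefficient, so they contribute at most $kh^2r^{k-1}m$.
- The remaining terms contribute at most $\sum_{l\ge2}\binom klh^lr^{k-l}m$.

Consequently $\mathcal T_0(M)\le h^{\max(k,2)}m$, and
$$\mathcal T_\rho(M)\le(1+h)\rho^k\bar m-h\rho^km+k^2h^2(\rho+h)^{k-2}m.$$
As $2-\gamma_1\ge1+h$, we obtain
$$B\ge\Big(\varepsilon h\rho^k-\varepsilon k^2h^2(\rho+h)^{k-2}-h^{\max(k,2)}\Big)m.$$
Suppose $k\le L$. Then $k^2h(\rho+h)^{k-2}\le2hL^4\rho^k\le\rho^k/2$, because $n\ge L^5$. Also $\varepsilon h\rho^k/2=h^2\rho^{k-2}\ge h^{\max(k,2)}$. Hence $B\ge0$.

If $k>L$, the negative terms in the bracket total at most $k^2(2\rho)^{k-2}+h^k\le q^{-10}$. In both cases $\mathcal B(M)\ge0$. ∎

### 5.4 The values of Tests I and II

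Let $\omega=\gamma_0/(1-\gamma_1)=n^2/(q-n^2)$.

**Lemma 9.** *For every smooth table there are numbers $\alpha_0,\beta_0\ge0$ and functions $f,g\in O(Q)\cdot\mathcal P$ such that, for all $a\in A$,*
$$q\,\mathrm{val}(\mathrm I_a)=-\alpha_0-f(a)+O(nQ/q),$$
$$q\omega\,\mathrm{val}(\mathrm{II}_a)=\alpha_0+f(a)-\beta_0-g(a)+O(nQ/q).$$
*Moreover, $\beta_0=O(L^2)(\alpha_0/n+n/q)$.*

*Proof.* Regard $W$ as a function from injections to $L^2([n]^R)$. Let $M(s)=(W_i(s))_{i\in[n]}$, so that $\sum_sM(s)=0$. The function $W'(\xi)=W(a\xi)$ has the same norms as $W$, and $W'_j(s)=W_j(as)$. For a form $\mathcal F$, put
$$\mathcal F[a]=\mathrm E_{s\in\mathbb F}\,\mathcal F(M(s),M(as)).$$

Start with Test I. For each $r$, apply Lemma 7(a) to $V=T_{\sqrt r}^{\otimes R}W$ and $V'=T_{\sqrt r}^{\otimes R}W'$. Here $\|V\|^2=\|W_0\|^2$ if $r=0$, and $\|V\|^2\le N(W)$ if $r=\rho$. By (5),
$$\mathrm{val}(\mathrm I_a)=-\gamma_0\mathcal A[a]+O(nQ/q^2).\tag{9}$$

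For Test II, expand by (6) and apply Lemma 7(b) to every term. The main terms add up to $\mathcal T[a]$. By Lemma 7(c) and (5), the errors for $S=\emptyset$ add up to $-\gamma_1\mathcal S[a]+O(Q/(nq))$.

For each $r$, the errors for $S\ne\emptyset$ have total absolute value at most
$$O(n/q)\sum_{S\ne\emptyset}h^{|S|}\,\mathrm E_i\|\partial_{S,i}W\|^2\le O(n/q)\,h\sum_k\big((r+h)^k-r^k\big)\|W^{=k}\|^2,$$
by the averaged form of (7). Since $(r+h)^k-r^k\le hk(r+h)^{k-1}=O(hL)(2\rho)^k$, this is $O(\varepsilon N(W)/q)=O(Q/(nq))$.

Finally $|W|\le q$, so $q^{-10}|\mathcal N[a]|\le q^{-8}$. We conclude that
$$\mathrm{val}(\mathrm{II}_a)=(1-\gamma_1)\mathcal A[a]-\mathcal B[a]+O(Q/(nq)).\tag{10}$$

Now expand $M(s)=\sum_\chi\chi(s)\hat M_\chi$ for $s\ne0$. As $\sum_sM(s)=0$, we have $\hat M_{\chi_0}=-M(0)/(q-1)$. For $\mathcal F\in\{\mathcal A,\mathcal B\}$ the number $\mathcal F[a]$ is real, and orthogonality of characters gives
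$$\mathcal F[a]=\frac{\mathcal F(M(0))}{q-1}+\frac{q-1}q\sum_{\chi\ne\chi_0}\mathcal F(\hat M_\chi)\operatorname{Re}\chi(a).$$
Both forms are positive semidefinite. So the first summand is non-negative, and the second, as a function of $a$, belongs to $\mathcal F[1]\cdot\mathcal P$. Split
$$q\gamma_0\mathcal A[a]=\alpha_0+f(a),\qquad q\omega\mathcal B[a]=\beta_0+g(a)$$
accordingly. Since $q\gamma_0$ and $q\omega$ are $O(n^2)$, equations (9) and (10) become the two claimed formulas.

By Lemma 7(d) and (5), $\mathcal A[1]=O(Q/n^2)$. By Lemma 8 and by Lemma 7(d) applied to $T_{\sqrt{2\rho}}^{\otimes R}W$,
$$\mathcal B[1]\le O(\varepsilon N(W)/n)+q^{-8}=O(Q/n^2).$$
Hence $f,g\in O(Q)\cdot\mathcal P$.

It remains to bound $\beta_0$. The value $W_0(\xi)$ depends only on the image of $\xi$. Thus the functions $W_i(0)$ on $[n]^R$ have a common mean $z$, and $\alpha_0\ge\gamma_0z^2\ge n^2z^2/q$. Each $W_i(0)$ is an average of functions $W(\xi,\cdot)$, so Lemma 8 and (4) give
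$$\beta_0=O(n^2/q)\,\varepsilon(1+z^2)=O(L^2)(n/q+\alpha_0/n).\qquad∎$$

### 5.5 Combining the tests

**Lemma 10.** *There is a rational probability distribution on the tests, independent of $R$, under which every smooth table is accepted with probability at most $1-1/q+O(L^9\Delta/q^2)$.*

*Proof.* Associate with every smooth table, for every $R$, the vector of its values on the $2|A|+1$ tests. Suppose that some convex combination of these vectors has all coordinates at most $-\delta/q$, where $\delta>0$. We show that $\delta=O(L^9\Delta)$.

Average the conclusions of Lemmas 6 and 9 over the combination. The average of $Q$ is then $O(L^2)$. So for some $B=\Theta(L^2)$ there are $t_0\ge0$ and $f_0,g_0\in B\cdot\mathcal P$ with
$$\delta-Bn/q\ \le\ t_0+f_0(a)\ \le\ g_0(a)+B(t_0/n+n/q)\qquad(a\in A).\tag{11}$$
By Lemma 1, $\min_Ag_0\le B\Delta$. Therefore
$$\delta\le B\Delta+2Bn/q+Bt_0/n.$$
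Recall that $n/q\le2L^5\Delta$. We may thus assume that $\delta\ge Bn/q$, and it suffices to prove $t_0=O(Bn^2/q)$.

The second inequality in (11) gives $t_0=O(B)$, since $B/n\le1/2$. This settles the case $n=\lfloor\sqrt q/2\rfloor$.

Otherwise $n\ge L^5q\Delta$. Suppose that $t_0>n^2/q$. Then (11) gives
$$0\le t_0+f_0\le g_0+2Bt_0/n\qquad\text{on }A.$$
Put $t=n^2/(16B^2q)$, and multiply these inequalities by $t/t_0\le1/B$. We obtain $f,g\in\mathcal P$ with
$$0\le t+f\le g+\kappa\quad\text{on }A,\qquad\text{where }\kappa=\frac n{8Bq}=\frac12\sqrt{t/q}.$$
It follows that $(\kappa,t+\kappa,f,g)$ satisfies (1). But $\kappa\ge L^5\Delta/(8B)>\Delta$, a contradiction. This proves $\delta=O(L^9\Delta)$.

Hence, for a suitable $\delta=\Theta(L^9\Delta)$, the convex hull of the value vectors misses the orthant in which all coordinates are below $-\delta/q$. A separating hyperplane has a non-negative normal vector. After normalization this vector is a distribution on the tests under which every smooth table has value at least $-\delta/q$. All values lie in $[-1,q-1]$, so the distribution can be made rational at the cost of doubling $\delta$. Now use (3). ∎

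### 5.6 Proof of Theorem 2

The composition is the standard one from [10]. Given a unique game, the proof contains a folded table $\Phi_v$ for every $v\in V$. The verifier chooses a random edge $uv$ and an independent random neighbour $v'$ of $u$. It runs a test drawn as in Lemma 10, answering the first query from $\Phi_v$ and the second from $\Phi_{v'}$. Before a query is made, coordinate $l$ of the word is moved to position $\pi_{uv}(l)$, respectively $\pi_{uv'}(l)$.

Every check is an inequation with slope in $A$. To make its two variables distinct, keep many copies of each table and use a random pair of different copies. Up to an arbitrarily small error, this amounts to making $\Phi_v$ a randomized table. Listing the checks with their probabilities gives an instance of polynomial size.

If a labelling satisfies a fraction $1-\eta'$ of the edges, its dictators are accepted with probability at least $1-2\eta'$.

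For soundness, condition on $u$. The verifier then tests the randomized table $\Phi_u$ that answers from a random neighbour of $u$. Suppose that the acceptance probability exceeds the bound in Lemma 10 by $q^{-3}$. Then $\Phi_u$ fails to be smooth with probability at least $q^{-3}$ over $u$.

For each such $u$, choose a set $K$ and a coordinate $l$ of influence at least $\tau$, and label $u$ by $l$. By convexity, for at least a fraction $\tau/2$ of the neighbours $v$, coordinate $\pi_{uv}(l)$ has influence at least $\tau/2$ on $y\mapsto\Pr[\Phi_v(K,y)=0]$.

For each $v$, at most $2D\binom qn/\tau$ coordinates have such an influence for some $K$. Label $v$ by a random one of them. The expected fraction of satisfied edges is at least
$$\frac{q^{-3}\tau^2}{4D\binom qn},$$
which is independent of $R$. Taking $\eta'$ smaller than this number and smaller than $\eta/2$ completes the proof, since $q^{-3}\le\Delta/q^2$. ∎

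## 6 The status of Max E2-LinInEq

Theorems 1 and 2, together with Lemma 2, prove the table in Section 1.2; its third and fifth rows are the cases of the fourth in which $H$ has index two and order one. Combining Theorem 2 with Håstad's algorithm [8] gives a further consequence.

**Corollary 1.** *Assume the Unique Games Conjecture, and let $q$ be a sufficiently large prime power. For both Max E2-LinInEq($q,\mathbb F^*$) and Max Co-BIJ($q$), a gain of $\Omega(1/(q^3\ln q))$ is achievable in randomized polynomial time, while a gain of $C\ln^9q/q^3$ is **NP**-hard to achieve, for an absolute constant $C$.*

*Proof.* Håstad's algorithm has ratio $1-k/q^2+\Omega(k/(q^4\log q))$ when every constraint rejects $k$ pairs, and here $k=q$. For hardness, $\Delta(\mathbb F^*)=\Theta(1/q)$ by Lemma 2, and linear inequations are Co-BIJ constraints. ∎

Thus, up to logarithmic factors and under the conjecture, the passage from linear inequations to arbitrary bijections in [5] loses nothing when all slopes occur. It loses a factor $q$ as soon as the slopes lie in a proper subgroup.

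We have not determined the correct powers of $\log q$. Our hardness result has imperfect completeness, and it needs the slope $1$ for Test III. Sets of slopes that omit $1$, and inequations modulo a composite number, remain open.

## A Analysis of the random injections

*Proof of Lemma 7.* Functions on the $n$-subsets of $\mathbb F$ decompose orthogonally into levels $k=0,\dots,n$, the eigenspaces of the Johnson scheme [3]. Consider the two operators that replace a set by a uniformly random $n$-set meeting it in exactly zero points, or in exactly one point. Their eigenvalues on level $k$ are
$$\theta^0_k=(-1)^k\frac{\binom{q-n-k}{n-k}}{\binom{q-n}{n}},\qquad\theta^1_k=(-1)^k\frac{(n-k)\binom{q-n-k}{n-k-1}-k\binom{q-n-k}{n-k}}{n\binom{q-n}{n-1}}.$$
In particular, with $\nu=n/(q-n)$,
$$\theta_1^0=-\nu,\qquad\theta_1^1=\frac{q-n^2}{n(q-n)},\qquad|\theta_k^0|\le\nu^k,\qquad|\theta_k^1|\le\nu^k+\frac kn\nu^{k-1}.$$
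Since $n^2\le q/4$, the last bound is $O(1/q)$ for all $k\ge2$.

Average $V$ over the orderings of each image. This does not increase its norm. The resulting function on sets has no level-zero part, and its level-one part is $K\mapsto\sum_{s\in K}\varphi(s)$ for some $\varphi$ of mean zero. Higher levels have conditional mean zero given $s\in K$, so $\bar V=\frac{q-n}{q-1}\varphi$. The inner product of the level-one parts of $V$ and $V'$ is therefore
$$\frac{n(q-n)}{q-1}\langle\varphi,\varphi'\rangle=\frac{n(q-1)}{q-n}\langle\bar V,\bar V'\rangle.\tag{12}$$

(a) Given their images, the two injections are ordered independently. Multiply (12) by $\theta_1^0$, and bound the higher levels by $\nu^2$.

(b) Condition on the common value $s$. The remaining values form uniformly random disjoint $(n-1)$-subsets of $\mathbb F\setminus\{s\}$, ordered independently. The constant parts contribute $\langle V_i(s),V_j'(s)\rangle$. All other eigenvalues of the disjointness operator have absolute value at most $(n-1)/(q-n)$. Average over $s$ and use the Cauchy–Schwarz inequality. This argument also covers $i=j$.

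(c) Averaging over all $n^2$ pairs $(i,j)$ gives uniform injections whose images meet in exactly one point. By (12) and the values of $\theta_k^1$, the left side of (b) then averages to
$$(1-\gamma_1)\langle\bar V,\bar V'\rangle+O(1/q)\|V\|\|V'\|.$$
Meanwhile $\langle V_i,V_j'\rangle$ averages to $\langle\bar V,\bar V'\rangle$. By (b), omitting the $n$ diagonal pairs changes the mean of $E_{ij}$ by only $O(1/q)\|V\|\|V'\|$.

(d) The first inequality is convexity. For the second, let $U(\xi)=\sum_iV_i(\xi(i))$ and $\sigma=\sum_i\|V_i\|^2$. Then $\langle V,U\rangle=\sigma$. Each $V_i$ has mean zero, so
$$\|U\|^2=\sigma-\frac1{q-1}\sum_{i\ne j}\langle V_i,V_j\rangle\le\frac q{q-1}\sigma\le2\sigma.$$
The Cauchy–Schwarz inequality gives $\sigma\le2\|V\|^2$. ∎
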